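\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\dist}{\operatorname{dist}}

\title{The curse of dimension in\\ continual linear classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear model that is trained on $T$ compatible tasks in cyclic order eventually stops
forgetting them. For regression in dimension $d$, the forgetting stays below $\eps$ after
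$O\bigl((T/\eps)\min\{d,T\}\bigr)$ passes. For classification, the best known margin-free bound
was $O(T^3/\eps^2)$. We prove that the worst-case number of passes for classification is of order
\[
  \frac T\eps\,\min\bigl\{\eps^{-\Theta(d)},\ T^{1-\Theta(1/d)}\bigr\}
\]
for $d\ge25$, $T\ge7$ and small $\eps$. Forgetting therefore decays like the inverse of the
number of passes, as in regression, but the linear dependence on the dimension becomes
exponential. Already in dimension $O(\log T)$, a constant amount of forgetting can occur after
order $T^2$ passes.
\end{abstract}

\section{Introduction}

A model that learns tasks one after another tends to forget the earlier
ones~\cite{mccloskey1989}. For linear models this has an exact description: learning a task
projects the weights onto the set of its solutions. These sets are affine subspaces in
regression~\cite{evron2022}, and polyhedra in weakly regularized classification of separable
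data~\cite{evron2023}. A basic question is how long forgetting can last when $T$ tasks are
revisited in cyclic order, without any assumption on their conditioning or margin.

In regression, the forgetting after $n$ passes is $O(Td/n)$ in dimension $d$~\cite{evron2022},
and $O(T^2/n)$ in every dimension~\cite{swartworth2023}; see also~\cite{reich2023}. Both bounds
are proved by studying the matrix of one pass, through its Frobenius norm and its numerical
range respectively. In classification a pass is a nonlinear map. For $T\ge3$, the best
margin-free bound that we know of is the $O(T^{3/2}/\sqrt n)$ of Evron et al.~\cite{evron2023}.
Near-optimal rates for convex solution sets were recently obtained when the tasks are drawn
independently at random~\cite{schliserman2026}, but this does not cover a cyclic order. It has
thus remained open whether classification obeys either of the two regression bounds. We show that
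it obeys the dimension-free bound, and that the bound that is linear in $d$ fails exponentially.

We absorb each label into its input, so that task $i$ is a finite nonempty set $S_i\subset\R^d$,
with solution set and loss
\[
  W_i=\{w:\ip wx\ge1\text{ for all }x\in S_i\},
  \qquad
  \ell_i(w)=\max_{x\in S_i}\,(1-\ip wx)_+^2 .
\]
The tasks are \emph{jointly separable} if $\bigcap_iW_i\neq\emptyset$. Let $w^\star$ be the point
of least norm in this intersection, and let $R$ be the largest norm of an input. The sequential
max-margin learner of~\cite{evron2023} starts at $w_0=0$ and projects onto $W_1,\dots,W_T$ in
turn. Let $w_n$ be its weights after $n$ such passes. The loss $\ell_i$ vanishes right after task
$i$ is learned, so the \emph{forgetting}, in the normalization of~\cite{evron2023}, is
\[
  F_n=\frac{\max_i\ell_i(w_n)}{R^2\|w^\star\|^2}\in[0,1].
\]

\begin{theorem}\label{thm:main}
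There is an absolute constant $c>0$ such that the following holds.
\begin{enumerate}
  \item[(a)] For any $T$ jointly separable tasks in $\R^d$ and any $\eps\in(0,1]$, if
    $F_n\ge\eps$ then
    \[
      n\le\frac{200\,T}{\eps}\,\min\Bigl\{(100/\eps)^{d/2},\ T^{1-1/(d+1)}\Bigr\}.
    \]
  \item[(b)] Let $T\ge7$, $d\ge24$ and $\eps\in(0,c]$. For every integer $n$ with
    \[
      1\le n\le\frac{c\,T}{\eps}\,\min\Bigl\{(c/\eps)^{(d-24)/16},\ T^{1-12/(d-12)}\Bigr\},
    \]
    there are $T$ jointly separable tasks in $\R^d$ with $F_n\ge\eps$. This remains true if the
    maximum over tasks in $F_n$ is replaced by the average.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:log}
If $T\ge7$ and $d\ge24+16\ln T$, the worst-case forgetting after $n\ge1$ passes is
$\Theta(\min\{1,T^2/n\})$, with absolute constants.
\end{corollary}

\begin{proof}
Part (a) gives $F_n\le200T^2/n$. For the converse take $\eps=(c/e)\min\{1,T^2/n\}$. Both terms of
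the minimum in (b) are then at least $T/e$, so (b) applies.
\end{proof}

For a small constant $\eps$, forgetting lasts for order $T\min\{2^{\Theta(d)},T\}$ passes in
classification, against $O(T\min\{d,T\})$ in regression. In any fixed dimension $d\ge25$, the
worst-case value of $nF_n$ grows like a power of $T$ strictly between $1$ and $2$, whereas it is
$O(T)$ in regression. Up to a factor $\log^2T$, the lower bound of Corollary~\ref{cor:log} holds
with a single example per task (Remark~\ref{rem:single}), in which case the learner is the
passive-aggressive algorithm~\cite{crammer2006}.

We do not determine the constants hidden in $\Theta(d)$ and $\Theta(1/d)$, nor the smallest
dimension in which classification and regression differ. The hard instances have a small margin;
for a fixed margin, forgetting decays geometrically~\cite{evron2023}.

\section{Proof}

\subsection{Overview}

Items 1 and 2 below describe the upper bound, and items 3 and 4 the lower bound. Complete proofs
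follow in the same order.

\begin{enumerate}
  \item \emph{The weights move slowly.} The net displacement during pass $n$ is $O(T/n)$
    (Section~\ref{sec:speed}). Each step of a pass is an outer normal of a set that the previous
    pass has also visited. The steps can therefore add up to a large displacement only if they
    differ from those of the previous pass, and any such difference slows the orbit down for good.
  \item \emph{Late forgetting has happened before.} In dimension $d$, a fraction of at least
    $(\rho/5)^d$ of the earlier iterates is $\rho$-close to the current one. A burst of forgetting
    at time $n$ thus has many earlier copies, while the forgetting summed over all passes is at
    most $T$ (Section~\ref{sec:returns}).
  \item \emph{A clock made of tasks.} To postpone a burst, we build an orbit that travels far
    without returning close to itself (Sections~\ref{sec:blocks} and~\ref{sec:burst}).
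    \begin{itemize}
      \item \emph{Rotations.} A closed chain of $J$ projections can rotate a plane by an angle
        $\omega$ while shrinking it by only $O(\omega/J)$. The weights can hence travel a distance
        of order $J$ and keep a constant fraction of their norm.
      \item \emph{Dial.} We rotate $m\approx d/4$ planes at generic speeds. Their phases line up
        to precision $r$ at a prescribed time, and at no earlier moment along a path of length up
        to about $r^{-(m-1)}$.
      \item \emph{Trigger.} One halfspace constraint is violated only when the phases line up. It
        then pushes the weights into a further plane, on which the tasks disagree. This is the
        only nonlinear part of the clock: unlike an equation, an inequality can be inactive for
        a long time.
    \end{itemize}
  \item \emph{From cones to tasks.} The clock consists of polyhedral cones. One extra coordinate
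    and two extra tasks turn it into a classification problem (Section~\ref{sec:final}).
\end{enumerate}

\subsection{Setting}

Let $C_1,\dots,C_T\subset\R^d$ be closed convex sets containing $0$, let $P_i$ be the projection
onto $C_i$, and let $\Phi=P_T\circ\cdots\circ P_1$. We study the orbit $v_t=\Phi^t(v_0)$ of a
point with $\|v_0\|\le1$, and the 1-Lipschitz function
\[
  D(v)=\max_i\dist(v,C_i).
\]
The map $\Phi$ is 1-Lipschitz and fixes $0$, so the orbit stays in the unit ball. A classification
problem takes this form with $C_i=(W_i-w^\star)/\|w^\star\|$ and $v_t=(w_t-w^\star)/\|w^\star\|$.
Since $\ell_i(w)\le R^2\dist(w,W_i)^2$, we then have
\begin{equation}\label{eq:FD}
  F_n\le D(v_n)^2\le1 .
\end{equation}

\begin{definition}[Steps of a pass]
For $v\in\R^d$ put $v^{(0)}=v$, $v^{(i)}=P_iv^{(i-1)}$ and $g_i(v)=v^{(i-1)}-v^{(i)}$. Let
$G(v)=(g_1(v),\dots,g_T(v))\in\R^{dT}$. Along the orbit we write
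\[
  a_t=\|G(v_t)\|,\qquad\delta_t=\|v_t-v_{t+1}\| .
\]
\end{definition}

We need two standard properties of the projection $P$ onto a closed convex set
$C$~\cite{bauschke2017}:
\begin{align}
  \ip{v-Pv}{u-Pv}&\le0&&\text{for all }u\in C,\label{eq:normal}\\
  \|Pv-Pu\|^2+\|(v-Pv)-(u-Pu)\|^2&\le\|v-u\|^2&&\text{for all }u.\label{eq:firm}
\end{align}

\subsection{The speed of the orbit}\label{sec:speed}

\begin{lemma}[One pass]\label{lem:pass}
For all $u,v\in\R^d$:
\begin{enumerate}
  \item[(i)] $\max\{D(v),D(\Phi v)\}^2\le T\|G(v)\|^2$;
  \item[(ii)] $\|G(v)-G(u)\|^2\le\|v-u\|^2-\|\Phi v-\Phi u\|^2$;
  \item[(iii)] $\ip{v-\Phi v}{\Phi u-\Phi v}\le T\,\|G(v)\|\,\|G(v)-G(u)\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The path $v^{(0)},\dots,v^{(T)}$ joins $v$ to $\Phi v$, meets every $C_i$, and has length
$\sum_i\|g_i(v)\|\le\sqrt T\|G(v)\|$.

(ii) Add \eqref{eq:firm} over the $T$ projections.

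(iii) Let $b_i=u^{(i)}-v^{(i)}$. As $u^{(i)}\in C_i$, \eqref{eq:normal} gives
$\ip{g_i(v)}{b_i}\le0$. Moreover $b_T-b_i=\sum_{j>i}(g_j(v)-g_j(u))$ has norm at most
$\sqrt T\|G(v)-G(u)\|$. Since $v-\Phi v=\sum_ig_i(v)$,
\[
  \ip{v-\Phi v}{b_T}\le\sum_i\ip{g_i(v)}{b_T-b_i}
  \le\sqrt T\|G(v)\|\cdot\sqrt T\|G(v)-G(u)\| .\qedhere
\]
\end{proof}

We have $G(0)=0$. Summing (ii) along the orbit, first against the fixed point $0$ and then against
a shifted copy of the orbit, gives
\begin{equation}\label{eq:budget}
  \sum_{t\ge0}a_t^2\le1,
  \qquad
  \sum_{t\ge0}(a_{s+t}-a_{s'+t})^2\le\|v_s-v_{s'}\|^2\quad(s,s'\ge0).
\end{equation}

\begin{lemma}[Speed]\label{lem:speed}
For all $n\ge0$, we have $\delta_n\le5T/(n+1)$ and $a_n^2\le2\delta_n$.
\end{lemma}

For subspaces, $\delta_n=O(1/n)$ is the known Ritt property of a product of orthogonal
projections, which follows from the location of its numerical
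range~\cite{badea2016,swartworth2023}. Lemma~\ref{lem:pass}(iii) replaces this information for
convex sets.

\begin{proof}
The sequence $(\delta_t)$ is non-increasing because $\Phi$ is 1-Lipschitz. Parts (iii) and (ii) of
Lemma~\ref{lem:pass}, with $v=v_t$ and $u=v_{t-1}$, give
\[
  \delta_t^2\le T\,a_t\,\bigl(\delta_{t-1}^2-\delta_t^2\bigr)^{1/2}.
\]
Sum over $s<t\le n$. By Cauchy--Schwarz and \eqref{eq:budget},
\[
  (n-s)\,\delta_n^2\le T\delta_s .
\]
We now use induction on $n$, starting from $\delta_0\le2$. For $n\ge1$ take
$s=\lfloor n/2\rfloor$, so that $(n-s)(s+1)=\lfloor(n+1)^2/4\rfloor\ge(n+1)^2/5$. Then
\[
  \delta_n^2\le\frac{5T^2}{(n-s)(s+1)}\le\frac{25T^2}{(n+1)^2}.
\]
Finally, Lemma~\ref{lem:pass}(ii) with $u=0$ gives $a_n^2\le\|v_n\|^2-\|v_{n+1}\|^2\le2\delta_n$.
\end{proof}

\begin{remark}
The dimension has not been used so far. Lemmas~\ref{lem:pass}(i) and~\ref{lem:speed} give
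$D(v_n)^2\le10T^2/n$ in every Hilbert space.
\end{remark}

\subsection{Returns and the upper bound}\label{sec:returns}

\begin{lemma}[Returns]\label{lem:returns}
For $n\ge0$ and $\rho\in(0,1]$, at least $(n+1)(\rho/5)^d$ indices $s\in\{0,\dots,n\}$ satisfy
$\|v_s-v_n\|\le\rho$.
\end{lemma}

\begin{proof}
The unit ball is covered by at most $(1+4/\rho)^d\le(5/\rho)^d$ balls of radius $\rho/2$. One of
them contains $v_t$ for at least $(n+1)(\rho/5)^d$ indices $t\le n$. Let $t'$ be the largest of
these. For each such $t$, applying $\Phi^{n-t'}$ gives
$\|v_{t+n-t'}-v_n\|\le\|v_t-v_{t'}\|\le\rho$.
\end{proof}

\begin{lemma}[Upper bound]\label{lem:upper}
If $n\ge1$, $\eps\in(0,1]$ and $D(v_n)^2\ge\eps$, then
\[
  n\le\frac{4T}{\eps}\Bigl(\frac{100}\eps\Bigr)^{d/2}
  \qquad\text{and}\qquad
  n\le\frac{200\,T^{2-1/(d+1)}}{\eps}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the first bound.}
Apply Lemma~\ref{lem:returns} with $\rho=\sqrt\eps/2$. Each index $s$ that it provides has
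$D(v_s)\ge\sqrt\eps/2$, hence $a_s^2\ge\eps/(4T)$ by Lemma~\ref{lem:pass}(i). By
\eqref{eq:budget}, $(n+1)(\sqrt\eps/10)^d\,\eps/(4T)\le1$, which gives the first bound.

Since $D(v_n)^2\le Ta_{n-1}^2$, the second bound follows once we prove that
\begin{equation}\label{eq:an}
  (n+1)\,a_n^2\le200\,T^{d/(d+1)}\qquad\text{for all }n\ge0 .
\end{equation}

\emph{Step 2: a burst has a minimal duration.}
We may assume $a:=a_n>0$. Put
\[
  \Delta=\frac{5T}{n+1},\qquad
  B=\Bigl\lceil\frac{a^2}{4\Delta^2}\Bigr\rceil,\qquad
  \rho=\frac{a^2}{8\Delta}.
\]
Then $\rho\le a\sqrt B/4$, and $\rho\le1/4$ by Lemma~\ref{lem:speed}. By Cauchy--Schwarz and
\eqref{eq:budget} with $(s,s')=(n,n+1)$, we have $|a_{n+t}-a|\le\sqrt t\,\delta_n\le\sqrt t\,\Delta$.
Hence $a_{n+t}\ge a/2$ for $0\le t<B$.

\emph{Step 3: counting its copies.}
If $\|v_s-v_n\|\le\rho$, then \eqref{eq:budget} and the triangle inequality give
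\[
  \Bigl(\sum_{0\le t<B}a_{s+t}^2\Bigr)^{1/2}\ge\frac{a\sqrt B}2-\rho\ge\frac{a\sqrt B}4 .
\]
Square this and add over the indices $s$ of Lemma~\ref{lem:returns}. Each term of the series
$\sum_ta_t^2\le1$ is counted at most $B$ times, so
\[
  (n+1)\Bigl(\frac\rho5\Bigr)^d\,\frac{a^2B}{16}\le B .
\]
With $\sigma=(n+1)a^2$ we have $\rho/5=\sigma/(200T)$, and the last inequality becomes
$\sigma^{d+1}\le16\,(200T)^d$. This implies \eqref{eq:an}.
\end{proof}

\subsection{Building blocks}\label{sec:blocks}

We turn to the lower bound. Fix an integer $J\ge4$ and let $\theta=2\pi/J$. We identify $\C$ with
$\R^2$, so that a complex line is a real plane.

\begin{definition}[Registers]
A \emph{register} is a space $\K^2$, with $\K=\R$ or $\K=\C$, together with unit vectors
$\psi_0,\dots,\psi_J$ such that $\psi_J=\psi_0$. Its \emph{multiplier} is
$\lambda=\prod_{j=1}^J\psi_j^*\psi_{j-1}$. Projecting onto the lines $\K\psi_1,\dots,\K\psi_J$ in
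turn maps $z\psi_0$ to $\lambda z\psi_0$ for every $z\in\K$.
\end{definition}

\begin{lemma}[Multipliers]\label{lem:registers}\leavevmode
\begin{enumerate}
  \item[(i)] Every number in $[0,1]$ is the multiplier of a real register.
  \item[(ii)] The real register $\psi_j=(\cos j\theta,\sin j\theta)$ has a multiplier $q\in[0,1]$
    with $1-q\le20/J$.
  \item[(iii)] For every $\omega\ge0$, some complex register has multiplier
    $e^{-\kappa+\ii\omega}$ with $0\le\kappa\le4\omega/J$.
\end{enumerate}
\end{lemma}

Dragging a vector along a chain of nearby lines, as in (ii), is classical~\cite{aharonov1980}, and
gives the lower bound for regression in~\cite{evron2022}. Goujon~\cite{goujon2026} uses chains of
$J$ proximal steps through additional coordinates to realize arbitrary 1-Lipschitz maps on finite
sets, with a loss of order $1/J$. We need only rotations, but the loss must also be proportional
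to the angle. Part (iii) obtains this from Pancharatnam's geometric
phase~\cite{pancharatnam1956,facchi1999}.

\begin{proof}
(i) Take $\psi_1=(\cos\beta,\sin\beta)$ and $\psi_j=(1,0)$ for $j\ne1$. The multiplier is
$\cos^2\beta$.

(ii) Here $q=\cos^J\theta$ and $\cos\theta\ge0$, so
$1-q\le J(1-\cos\theta)\le J\theta^2/2\le20/J$.

(iii) Reducing $\omega$ modulo $2\pi$, we may assume $\omega<2\pi$. For $p\in[0,1]$ let
\[
  \psi_j=\bigl(\sqrt{1-p},\ \sqrt p\,e^{-\ii j\theta}\bigr),
  \qquad\text{so that}\qquad
  \psi_j^*\psi_{j-1}=1-p+pe^{\ii\theta}=:\zeta .
\]
As $p$ varies, $\zeta$ runs over the chord from $1$ to $e^{\ii\theta}$. Choose the point of the
chord with argument $\phi=\omega/J\in[0,\theta)$. Its modulus is
$\cos(\theta/2)/\cos(\theta/2-\phi)\le1$. On $[-\theta/2,\theta/2]$ the function $\ln\cos$ has
Lipschitz constant $\tan(\pi/J)\le4/J$, so $-\ln|\zeta|\le4\phi/J$. Thus
$\zeta^J=e^{-\kappa+\ii\omega}$ with $0\le\kappa\le4\phi=4\omega/J$.
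\end{proof}

\begin{lemma}[Frequencies]\label{lem:freq}
Let $m\ge2$, $L\ge1$ and $r=(9L)^{-1/(m-1)}/26$. There is $\xi\in[1/2,1]^m$ such that
\[
  \frac1m\sum_{l=1}^m(\cos\tau\xi_l)_+\le1-r^2\qquad\text{for all }\tau\in[2\pi r,L].
\]
\end{lemma}

\begin{proof}
Let $[s]\in(-\pi,\pi]$ be the representative of $s$ modulo $2\pi$. Then
$1-(\cos s)_+\ge[s]^2/\pi^2$. It therefore suffices that the 1-Lipschitz function
\[
  \chi(\tau)=\Bigl(\frac1m\sum_l[\tau\xi_l]^2\Bigr)^{1/2}
\]
be at least $\pi r$ on $[2\pi r,L]$. For $2\pi r\le\tau\le\pi$ we have $\chi(\tau)\ge\tau/2\ge\pi r$
for every $\xi$. If $L>\pi$, it remains to ensure that $\chi\ge2\pi r$ at the points
$\pi,\ \pi+\pi r,\ \pi+2\pi r,\dots$ of $[\pi,L]$. There are at most $L/(\pi r)$ of them.

Draw $\xi$ uniformly and fix $\tau\ge\pi$. Each $\tau\xi_l$ is uniform on an interval of length at
least $\pi/2$, so the independent variables $[\tau\xi_l]$ have densities at most
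$1/(2\pi)+2/\pi<1$. A ball of radius $\rho\sqrt m$ in $\R^m$ has volume at most
$(\sqrt{2\pi e}\,\rho)^m$, and $2\pi\sqrt{2\pi e}<26$. Hence $\chi(\tau)<2\pi r$ has probability
at most $(26r)^m$. The probability that some grid point fails is at most
\[
  \frac L{\pi r}(26r)^m=\frac{26}{9\pi}<1 .\qedhere
\]
\end{proof}

\subsection{A late burst}\label{sec:burst}

For a finite nonempty set $E$ of unit vectors, define a polyhedral cone and a measure of violation
by
\[
  C(E)=\{v:\ip\nu v\ge0\text{ for all }\nu\in E\},
  \qquad
  \operatorname{viol}(E,v)=\max_{\nu\in E}\,(-\ip\nu v)_+^2 .
\]

\begin{lemma}[A late burst]\label{lem:burst}
There is an absolute constant $c_0\in(0,1)$ with the following property. Let $m\ge2$, $J\ge4$ and
$n\ge1$ be integers, and let $1\le L\le J/4$. There are cones $C(E_1),\dots,C(E_{J+1})$ in
$\R^{4m+4}$ and a point $v_0$ of the unit ball whose orbit satisfies
\[
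  \frac1J\sum_{j=1}^J\operatorname{viol}(E_j,v_n)\ \ge\
  c_0\min\Bigl\{L^{-4/(m-1)},\ \frac{J\,L^{1-3/(m-1)}}{n}\Bigr\}.
\]
\end{lemma}

\begin{proof}
Take $r$ and $\xi$ from Lemma~\ref{lem:freq}, and put
\[
  H=2n,\qquad B=\frac{2\pi rH}{L},\qquad\gamma=\min\bigl\{1,\sqrt{J/B}\bigr\}.
\]
Since $r\le1/26$ and $L\ge1$, we have $B<n$.

\emph{Step 1: the subspaces.}
Write $\R^{4m+4}$ as the orthogonal sum of the following registers from
Lemma~\ref{lem:registers}:
\begin{itemize}
  \item for $l=1,\dots,m$, a complex register with multiplier
    $\lambda_l=e^{-\kappa_l+\ii L\xi_l/H}$, where $0\le\kappa_l\le4L/(JH)\le1/H$;
  \item a real \emph{threshold} register with multiplier $e^{-1/H}$;
  \item the real register of part (ii), with multiplier $q$, which we call the \emph{output}.
\end{itemize}
Let $V_j$ be the sum of the lines $\K\psi_j$ of all registers. Then $V_j=C(E_j)$, where $E_j$
consists of an orthonormal basis of $V_j^\perp$ and its negatives. We choose this basis to contain
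the vector $\nu_j=(-\sin j\theta,\cos j\theta)$ of the output register.

We describe a point of $V_J$ by its coefficients along the vectors $\psi_0$, written $(u,y)$ with
$u=(z,h)\in\C^m\times\R$ and with $y\in\R$ the output coefficient. Projecting onto
$V_1,\dots,V_J$ maps $(u,y)$ to $(Mu,qy)$, where
\[
  M=\operatorname{diag}\bigl(\lambda_1,\dots,\lambda_m,e^{-1/H}\bigr),\qquad\|M\|\le1 .
\]

\emph{Step 2: the trigger.}
The last cone is the halfspace whose outer normal is $(f,-1)\in V_J$, where $f$ is defined by
\[
  \ip fu=\gamma\Bigl(\frac1{\sqrt m}\sum_l\operatorname{Re}z_l-(1-r^2)h\Bigr),
  \qquad\text{so that}\qquad\|f\|^2\le2\gamma^2 .
\]
An orbit $(u_t,y_t)$ that starts in $V_J$ is again in $V_J$ after each pass, and for $t\ge1$
\begin{equation}\label{eq:dyn}
  u_t=Mu_{t-1}-\mu_tf,\qquad y_t=qy_{t-1}+\mu_t,\qquad\ip f{u_t}\le y_t,
\end{equation}
where $\mu_t=(\ip f{Mu_{t-1}}-qy_{t-1})_+/(1+\|f\|^2)$. We start it at
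\[
  u_0=M^{-H}\bigl(m^{-1/2},\dots,m^{-1/2},1\bigr),\qquad y_0=0 .
\]
Then $\|u_0\|^2\le2e^2<16$, and $y_t\ge0$ for all $t$.

\emph{Step 3: the trigger is inactive at first.}
Let $0\le t\le H-B$, and put $s=H-t$ and $\tau=Ls/H\in[2\pi r,L]$. As $\kappa_l\le1/H$,
Lemma~\ref{lem:freq} gives
\begin{align*}
  \ip f{M^tu_0}
  &=\gamma\Bigl(\frac1m\sum_le^{\kappa_ls}\cos\tau\xi_l-(1-r^2)e^{s/H}\Bigr)\\
  &\le\gamma e^{s/H}\Bigl(\frac1m\sum_l(\cos\tau\xi_l)_+-1+r^2\Bigr)\le0 .
\end{align*}
By induction, $u_t=M^tu_0$ and $y_t=0$ for all $t\le H-B$.

\emph{Step 4: the trigger fires.}
Let $Y=\max_{t\le H}y_t$. Fewer than $B$ indices $t<H$ have $y_t\ne0$, so \eqref{eq:dyn} gives
\[
  \sum_{t=1}^H\mu_t=y_H+(1-q)\sum_{t<H}y_t\le Y\Bigl(1+\frac{20B}J\Bigr).
\]
It also gives $\|u_H-M^Hu_0\|\le\|f\|\sum_{t\le H}\mu_t$. Therefore
\[
  \gamma r^2=\ip f{M^Hu_0}\le\ip f{u_H}+\|f\|^2\sum_{t=1}^H\mu_t
  \le Y+2\gamma^2Y\Bigl(1+\frac{20B}J\Bigr)\le43\,Y,
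\]
by the choice of $\gamma$. Hence
\begin{equation}\label{eq:Y}
  43^2\,Y^2\ge\gamma^2r^4=\min\Bigl\{r^4,\ \frac{r^3JL}{4\pi n}\Bigr\}.
\end{equation}

\emph{Step 5: conclusion.}
As $Y>0$, it is attained at a time $t'>H-B>n$. Let $v_0=\frac14(u_{t'-n},y_{t'-n})$. Projections
onto cones are positively homogeneous and do not increase norms. Thus $\|v_0\|\le1$, and the
output component of $v_n$ is $(Y/4,0)$. Since $\pm\nu_j\in E_j$,
\[
  \frac1J\sum_{j=1}^J\operatorname{viol}(E_j,v_n)
  \ge\frac{Y^2}{16}\cdot\frac1J\sum_{j=1}^J\sin^2j\theta=\frac{Y^2}{32}.
\]
The lemma follows from \eqref{eq:Y} and $r\ge L^{-1/(m-1)}/234$.
\end{proof}

\subsection{From cones to tasks, and proof of the theorem}\label{sec:final}

\begin{lemma}[Cones as classification tasks]\label{lem:tasks}
Let $(v_t)$ be the orbit of a point $v_0$ of the unit ball under cones $C(E_1),\dots,C(E_{T'})$
in $\R^{d'}$, and let $n\ge1$. There are $T'+2$ jointly separable tasks in $\R^{d'+1}$ with
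\[
  \frac{\ell_{i+2}(w_n)}{R^2\|w^\star\|^2}\ge\frac{\operatorname{viol}(E_i,v_n)}{10}
  \qquad(1\le i\le T').
\]
\end{lemma}

\begin{proof}
Write $w=(v,b)\in\R^{d'}\times\R$. For $\eta\in(0,1]$ define
\[
  S_1=\Bigl\{\frac{(v_0,1)}{1+\|v_0\|^2}\Bigr\},\qquad
  S_2=\bigl\{(0,1/3)\bigr\},\qquad
  S_{i+2}=\bigl\{(\nu/\eta,\,1/3):\nu\in E_i\bigr\}.
\]
The point $(0,3)$ solves all tasks, so $\|w^\star\|\le3$. Also $R^2=\eta^{-2}+1/9$.

The first two projections take $0$ to $(v_0,1)$ and then to $(v_0,3)$. Both fix every point
$(v,3)$ with $\|v\|\le1$, because $\ip v{v_0}+3\ge1+\|v_0\|^2$. The other solution sets are
\[
  W_{i+2}=\bigl\{(v,b):\ip\nu v\ge\eta(1-b/3)\text{ for all }\nu\in E_i\bigr\}
  \supset C(E_i)\times\{3\}.
\]
The projection of $(v,3)$ onto $W_{i+2}$ is thus within $\dist(v,C(E_i))$ of $(v,3)$. As
$\eta\to0$, all its limit points lie in $C(E_i)\times\R$, and the only point of this set within
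that distance is $(P_iv,3)$. So the projection converges to $(P_iv,3)$. Projections are
1-Lipschitz, and induction over the finitely many steps gives $w_n\to(v_n,3)$ as $\eta\to0$.

It follows that $\eta^2\ell_{i+2}(w_n)\to\operatorname{viol}(E_i,v_n)$, while
$\eta^2R^2\|w^\star\|^2\le9+\eta^2$. Any small enough $\eta$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) follows from \eqref{eq:FD} and Lemma~\ref{lem:upper}.

For (b), let $c_1=c_0/20$ and $c=c_1/14$, and choose
\[
  J=T-3,\qquad
  m=\Bigl\lfloor\frac{d-5}4\Bigr\rfloor\ge\frac{d-8}4\ge4,\qquad
  L=\min\Bigl\{\frac J4,\ \Bigl(\frac{c_1}\eps\Bigr)^{(m-1)/4}\Bigr\}\ge1 .
\]
Lemmas~\ref{lem:burst} and~\ref{lem:tasks} give $T$ jointly separable tasks in $\R^{4m+5}$, which
we place in $\R^d$ by appending zero coordinates. Since $J\ge T/2$,
\[
  \frac1T\sum_{i=1}^T\frac{\ell_i(w_n)}{R^2\|w^\star\|^2}\ge
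  \min\Bigl\{c_1L^{-4/(m-1)},\ \frac{c_1J\,L^{1-3/(m-1)}}n\Bigr\}.
\]
The first term is at least $\eps$ by the choice of $L$. For the second, $J/4\ge T/7$ gives
\[
  L^{1-3/(m-1)}
  =\min\Bigl\{\Bigl(\frac J4\Bigr)^{1-3/(m-1)},\ \Bigl(\frac{c_1}\eps\Bigr)^{(m-4)/4}\Bigr\}
  \ge\frac17\min\Bigl\{T^{1-12/(d-12)},\ \Bigl(\frac c\eps\Bigr)^{(d-24)/16}\Bigr\}.
\]
As $c_1J/7\ge cT$, the assumption on $n$ shows that the second term is at least $\eps$ as well.
\end{proof}

\begin{remark}[One example per task]\label{rem:single}
In Lemma~\ref{lem:burst}, the projection onto $V_j$ is the composition of the projections onto the
$4m+4$ halfspaces $\{v:\ip\nu v\ge0\}$, $\nu\in E_j$, since their normals form an orthonormal basis
of $V_j^\perp$ together with its negatives. Splitting every $V_j$ in this way does not change the
orbit, and Lemma~\ref{lem:tasks} then produces $(4m+4)J+3$ tasks with one example each. For large
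$T$, take $m=\lceil\ln T\rceil+1$, $J=\lfloor(T-3)/(4m+4)\rfloor$ and $L=J/4$, and repeat the last
task until there are $T$ tasks. As $L^{1/(m-1)}\le e$, we obtain for every $n\ge1$ a separable set
of $T$ examples in dimension $O(\log T)$ with
$F_n=\Omega\bigl(\min\{1,\,T^2/(n\log^2T)\}\bigr)$.
\end{remark}

\section*{Use of AI tools}

A large language model wrote this manuscript, including its proofs. They have not been checked in a
proof assistant.

\end{document}
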